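\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=cyan}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Cl}{\underline{\mathtt{C}}}
\newcommand{\Cu}{\overline{\mathtt{C}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\Large \textbf{On the Stability of Gaussian Mixture Bridges: A Coupling Proof}}

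\vspace{0.4cm}
{\footnotesize Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A short proof is given of the stability theorem of Del Moral, Jasra and Zhao, which bounds the $2$-Wasserstein distance between a Gaussian mixture bridge and the bridge built from estimated parameters. We drive the two bridges with the same noise, in coordinates where both conditional covariance matrices are diagonal. The comparison then reduces to an elementary scalar inequality, and no perturbation analysis of the Riccati map is needed. The argument proves more: the squared error of the bridge is at most a constant times the averaged squared $2$-Wasserstein errors of the components. The constant is explicit and does not depend on the dimension, on the coupling of the labels or on the estimates. In particular, the moment factor and the fourth order terms of the original bound can be removed.
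\end{abstract}

\section{Introduction}

\subsection{Literature review}

The Schr\"odinger bridge between two Gaussian measures is known in closed form; see \cite{janati,mallasto} for the quadratic cost and \cite{adm} for general linear Gaussian references. Two Gaussian mixtures can therefore be joined by coupling their labels and bridging each pair of components. This construction appears in \cite{chen,delon} for optimal transport and in \cite{djz,rapak} for Schr\"odinger bridges, and its suboptimality is studied in \cite{huang}.

The article \cite{djz} asks what happens when the components are estimated, and its main stability theorem \cite[Theorem 5.5]{djz} bounds the resulting $2$-Wasserstein error. The proof there, which is the only one we know of, starts from a continuity theorem for Markov transitions. It then rewrites the Riccati fixed point in inverse coordinates, shows that this matrix function is Lipschitz by the Ando--van Hemmen inequality, and carries the error through several matrix products \cite[Theorem 4.2, Proposition 5.1, Lemmas 5.2--5.4]{djz}. These products involve norms of the estimated covariances, which a last step separates by the Cauchy--Schwarz inequality.

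Our bound follows a principle that is known in optimal transport: regularity of the \emph{exact} solution alone gives Lipschitz dependence on the marginals. For Brenier maps this is shown in \cite{bala,manole}. The closest entropic results are \cite[Theorem 3.1]{divol}, on conditional means, and \cite[Theorem 1.1]{chiarini}, on the relative entropy between plans, both with one marginal fixed; see also \cite{dm}. The work \cite{kato} lets two compactly supported marginals vary and compares the entropic map with the Brenier map. These results go well beyond Gaussian marginals, and none of them is used here.

We keep two ideas from \cite{djz}: the two bridges are given the same labels, and the perturbed input is first passed through the exact transition. Common-noise couplings, simultaneous diagonalization and coordinatewise lower bounds on the Wasserstein distance (see e.g.~\cite{cuesta}) are classical. Our contribution is to combine them in Lemma~\ref{lem:key}, which replaces the matrix perturbation analysis.

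\subsection{Description of the models}

The source mixture has mixing distribution $\imath$ and Gaussian components with parameters $(m_u,\sigma_u)$. The target mixture has mixing distribution $\jmath$ and parameters $(n_v,\varsigma_v)$. The bridge $\PP\times\MM$ draws two labels $(u,v)$ from a coupling $\pi$ of $\imath$ and $\jmath$, and then two states from the Schr\"odinger bridge between the selected components. After centring, the states are related by
$$
Y=\kappa\,\chi X+\kappa^{1/2}G,
$$
where $G$ is a standard Gaussian vector, the matrix $\chi$ is fixed by the reference transition, and $\kappa$ solves the Riccati equation (\ref{ricc}). The plug-in bridge $\wh\PP\times\wh\MM$ has the same $\pi$ and $\chi$, and estimated means and covariances. The feature we exploit is that one matrix $\kappa$ governs both the linear part and the noise.

\subsection{Statement of the main results}

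Lemma~\ref{lem:key} shows that, under a suitable coupling, a change of $\kappa$ moves the random vector $Y$ by at most a constant times the distance by which it moves the \emph{law} of $Y$. For a bridge this law is prescribed, so the difference between two Riccati solutions never has to be computed.

Theorem~\ref{theo:main} follows by the triangle inequality. If the exact covariances have their eigenvalues in $[\Cl,\Cu]$, the squared error of the plug-in bridge is at most
$$
9\,(\Cu/\Cl)^2\,(1+\Cu\,\Vert\chi\Vert_2)
$$
times the sum of the averaged squared errors of the source and target components. The estimates are arbitrary, and their covariances may be singular. Corollary~\ref{cor:djz} deduces \cite[Theorem 5.5]{djz} in full, for every label coupling. Corollary~\ref{cor:rate} recovers the rate $d^2/N$ for the empirical Gaussian bridge from a variance computation.

\subsection{Organisation of the article}

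Section~\ref{sec:pre} fixes the notation and collects three standard facts on Gaussian measures. Section~\ref{sec:bridges} defines the bridges and proves the coupling lemma. The stability theorem is proved in Section~\ref{sec:stab} and applied to sample moments in Section~\ref{sec:sample}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We follow the notation of \cite{djz}. Thus $\Sa_d^0$ and $\Sa_d^+$ are the positive semi-definite and the positive definite $d\times d$ matrices, $w'$ is the transpose of $w$, and $\nu_{m,\sigma}$ is the Gaussian law with mean $m\in\RR^d$ and covariance $\sigma\in\Sa_d^0$. The symbol $\Vert\cdot\Vert_2$ is the Euclidean norm on vectors and the spectral norm on matrices, and $\Vert\cdot\Vert_F$ is the Frobenius norm. For an invertible matrix $w$ and a random vector $X$ we put
$$
\cond(w):=\Vert w\Vert_2\,\Vert w^{-1}\Vert_2
\quad\mbox{and}\quad
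\Vert X\Vert_{L^2}:=\EE\left[\Vert X\Vert_2^2\right]^{1/2}.
$$
The $2$-Wasserstein distance $\Da_2$ between two laws is the infimum, over their couplings, of the root mean square distance. We write $D_{bw}(\sigma,\wh\sigma):=\Da_2(\nu_{0,\sigma},\nu_{0,\wh\sigma})$.

\subsection{Preliminary estimates}

Let $\sigma\in\Sa_d^+$ and $\wh\sigma\in\Sa_d^0$. Expanding the square in an arbitrary coupling gives
\begin{equation}\label{means}
\Da_2(\nu_{m,\sigma},\nu_{\wh m,\wh\sigma})^2=\Vert \wh m-m\Vert_2^2+D_{bw}(\sigma,\wh\sigma)^2 .
\end{equation}
The centred laws are optimally coupled by the classical linear Monge map \cite{knott}: if $X\sim\nu_{0,\sigma}$, then
\begin{equation}\label{monge}
\wh X:=\sigma^{-1/2}\bigl(\sigma^{1/2}\,\wh\sigma\,\sigma^{1/2}\bigr)^{1/2}\sigma^{-1/2}X\sim\nu_{0,\wh\sigma}
\quad\mbox{and}\quad
\Vert\wh X-X\Vert_{L^2}=D_{bw}(\sigma,\wh\sigma).
\end{equation}
Finally,
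\begin{equation}\label{frob}
D_{bw}(\sigma,\wh\sigma)^2\leq\Vert\wh\sigma^{1/2}-\sigma^{1/2}\Vert_F^2\leq\frac{\Vert\wh\sigma-\sigma\Vert_F^2}{\lambda_{\min}(\sigma)} .
\end{equation}
The first inequality comes from the coupling $(\sigma^{1/2}G,\wh\sigma^{1/2}G)$ with $G\sim\nu_{0,I}$. For the second, if $\sigma e=\lambda e$ and $\wh\sigma\wh e=\wh\lambda\wh e$, then
$e'(\wh\sigma-\sigma)\wh e=(\lambda^{1/2}+\wh\lambda^{1/2})\,e'(\wh\sigma^{1/2}-\sigma^{1/2})\wh e$. Square this identity and sum over orthonormal eigenbases of $\sigma$ and $\wh\sigma$.

\section{Gaussian Mixture Bridges}\label{sec:bridges}

\subsection{Exact and plug-in bridges}

Fix a reference transition $x\mapsto\nu_{\alpha+\beta x,\tau}$, with $\alpha\in\RR^d$, $\beta$ invertible and $\tau\in\Sa_d^+$, and set $\chi:=\tau^{-1}\beta$. For $z\geq0$ let $f(z)$ be the positive root $r$ of $zr^2+r=1$. Given $\sigma,\varsigma\in\Sa_d^0$, put
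$$
\kappa=\kappa(\sigma,\varsigma):=\varsigma^{1/2}f(\psi)\,\varsigma^{1/2}
\quad\mbox{with}\quad
\psi:=\varsigma^{1/2}\chi\,\sigma\,\chi'\varsigma^{1/2}.
$$
When $\varpi:=\psi^{-1}$ exists, the quadratic formula reads $f(\psi)=-\varpi/2+(\varpi+\varpi^2/4)^{1/2}$, so $\kappa$ is the matrix that defines the Gaussian Schr\"odinger bridge in \cite[Section 4.1]{djz}. It is a continuous function of $(\sigma,\varsigma)$ with values in $\Sa_d^0$, and it is positive definite when $\varsigma$ is. Multiplying $f(\psi)\,\psi\,f(\psi)+f(\psi)=I$ by $\varsigma^{1/2}$ on both sides gives
\begin{equation}\label{ricc}
(\kappa\chi)\,\sigma\,(\kappa\chi)'+\kappa=\varsigma .
\end{equation}
The formula for $\kappa$ will not be used again.

Let $\imath$ and $\jmath$ be probability measures on metric spaces $\UU$ and $\VV$, and let $\pi(d(u,v))=\imath(du)J(u,dv)$ be a coupling of them. Take measurable maps $u\mapsto(m_u,\sigma_u)$ and $v\mapsto(n_v,\varsigma_v)$ into $\RR^d\times\Sa_d^+$, and write $\kappa_{u,v}:=\kappa(\sigma_u,\varsigma_v)$. The \emph{centred bridge} with labels $(u,v)$ is the law of the pair
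\begin{equation}\label{centred}
X_{u}:=\sigma_u^{1/2}G_0,\qquad Y_{u,v}:=\kappa_{u,v}\,\chi X_u+\kappa_{u,v}^{1/2}\,G,
\end{equation}
where $G_0$ and $G$ are independent with law $\nu_{0,I}$. Equation (\ref{ricc}) says that $Y_{u,v}\sim\nu_{0,\varsigma_v}$. The mixture bridge of \cite{djz} is
\begin{equation}\label{bridge}
\PP\times\MM=\Law\bigl(U,\;m_U+X_U,\;V,\;n_V+Y_{U,V}\bigr),
\end{equation}
with $(U,V)\sim\pi$ independent of $(G_0,G)$. On $\UU\times\RR^d\times\VV\times\RR^d$, the squared distance is the sum of the squared distances in the four factors.

The plug-in bridge $\wh\PP\times\wh\MM$ is defined in the same way, with the same $\pi$ and $\chi$, from measurable estimates $u\mapsto(\wh m_u,\wh\sigma_u)$ and $v\mapsto(\wh n_v,\wh\varsigma_v)$ with values in $\RR^d\times\Sa_d^0$. We write $\wh\kappa_{u,v}:=\kappa(\wh\sigma_u,\wh\varsigma_v)$.

\subsection{A coupling lemma}

In dimension one, increasing $\kappa$ increases both coefficients of $\kappa Z+\kappa^{1/2}G$. The two changes cannot cancel, so both are detected by the second moment. In dimension $d$ the same holds coordinate by coordinate, once the two values of $\kappa$ are diagonalized together.

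\begin{lem}\label{lem:key}
Let $\kappa\in\Sa_d^+$, $\wh\kappa\in\Sa_d^0$ and $T:=\kappa^{-1/2}\,\wh\kappa\,\kappa^{-1/2}$. Let $Z$ be a square integrable random vector, independent of $G\sim\nu_{0,I}$, and set
$$
W:=\kappa Z+\kappa^{1/2}G
\quad\mbox{and}\quad
\wh W:=\wh\kappa Z+\kappa^{1/2}T^{1/2}G .
$$
Then
\begin{equation}\label{key}
\Vert\wh W-W\Vert_{L^2}^2\leq 2\,\cond(\kappa)~\Da_2\bigl(\Law(W),\Law(\wh W)\bigr)^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $(e_i)$ be an orthonormal eigenbasis of $T$, and use the coordinates $\ell_i(y):=e_i'\kappa^{-1/2}y$. They satisfy
\begin{equation}\label{coord}
\lambda_{\min}(\kappa)\sum_i\ell_i(y)^2\leq\Vert y\Vert_2^2\leq\lambda_{\max}(\kappa)\sum_i\ell_i(y)^2 .
\end{equation}
Fix $i$, and let $t\geq0$ be the eigenvalue of $e_i$. Put $\xi:=e_i'\kappa^{1/2}Z$, $g:=e_i'G$ and $a:=\EE[\xi^2]$. Since $\kappa^{-1/2}\,\wh\kappa=T\kappa^{1/2}$,
$$
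\ell_i(W)=\xi+g
\quad\mbox{and}\quad
\ell_i(\wh W)=t\,\xi+\sqrt t\,g .
$$
The $L^2$ norms $s$ and $\wh s$ of these two variables are given by $s^2=a+1$ and $\wh s^{\,2}=t^2a+t$. With $h:=(t+1)a+1$, we have $\wh s^{\,2}-s^2=(t-1)h$ and $\wh s^{\,2}+s^2\leq(t+1)h$. Therefore
\begin{equation}\label{scalar}
\EE\bigl[\ell_i(\wh W-W)^2\bigr]
=(t-1)^2\left(a+\frac{1}{(\sqrt t+1)^2}\right)
\leq\frac{(t-1)^2\,h}{t+1}
\leq\frac{(\wh s^{\,2}-s^2)^2}{\wh s^{\,2}+s^2}
\leq2\,(\wh s-s)^2 .
\end{equation}
Now let $(W_\star,\wh W_\star)$ be any coupling of $\Law(W)$ and $\Law(\wh W)$. The variables $\ell_i(W_\star)$ and $\ell_i(\wh W_\star)$ also have $L^2$ norms $s$ and $\wh s$, so the triangle inequality gives $(\wh s-s)^2\leq\EE[\ell_i(\wh W_\star-W_\star)^2]$. Insert this in (\ref{scalar}), sum over $i$ and apply (\ref{coord}) on each side:
$$
\Vert\wh W-W\Vert_{L^2}^2\leq2\,\cond(\kappa)\,\Vert\wh W_\star-W_\star\Vert_{L^2}^2 .
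$$
Taking the infimum over couplings proves (\ref{key}).
\end{proof}

\section{Stability Under Parameter Perturbation}\label{sec:stab}

\subsection{A Lipschitz estimate}

The only hypothesis is that of \cite[Theorem 5.5]{djz}. It concerns the exact covariances alone.

\begin{itemize}
\item[({\bf A1})] For some constants $0<\Cl\leq\Cu<\infty$, the eigenvalues of $\sigma_u$ and $\varsigma_v$ lie in $[\Cl,\Cu]$ for $\imath$-almost every $u$ and $\jmath$-almost every $v$.
\end{itemize}
We set
\begin{equation}\label{const}
c:=\Cu/\Cl,\qquad q:=c\,\bigl(1+\Cu\,\Vert\chi\Vert_2\bigr)
\quad\mbox{and}\quad
L:=9\,c\,q .
\end{equation}

\begin{theo}\label{theo:main}
Under (A1), for every $d\geq1$, every label coupling $\pi$ and all estimates,
\begin{equation}\label{main}
\Da_2\bigl(\wh\PP\times\wh\MM,\PP\times\MM\bigr)^2
\leq L\left[\int\imath(du)\,\Da_2(\nu_{m_u,\sigma_u},\nu_{\wh m_u,\wh\sigma_u})^2
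+\int\jmath(dv)\,\Da_2(\nu_{n_v,\varsigma_v},\nu_{\wh n_v,\wh\varsigma_v})^2\right].
\end{equation}
\end{theo}

\begin{proof}
The bounds in (A1) hold for $\pi$-almost every $(u,v)$. Fix such a pair, drop the indices, and write $K:=\kappa\chi$.

\emph{The exact bridge.} By (\ref{ricc}), both $\kappa$ and $K\sigma K'$ are at most $\Cu I$. In particular $\Vert\sigma^{1/2}K'\Vert_2^2\leq\Cu$. If $e$ is a unit eigenvector of $\kappa$ with eigenvalue $\lambda$, then (\ref{ricc}) also gives
$$
\Cl\leq e'\varsigma e=\lambda\left(1+e'(\chi\sigma^{1/2})(\sigma^{1/2}K')\,e\right)\leq\lambda\,\bigl(1+\Cu\,\Vert\chi\Vert_2\bigr).
$$
Together with $\sigma\geq\Cl I$, these bounds show that
\begin{equation}\label{apriori}
\Vert K\Vert_2^2\leq c
\quad\mbox{and}\quad
\cond(\kappa)\leq q .
\end{equation}

\emph{The coupling.} Put $\delta_1:=D_{bw}(\sigma,\wh\sigma)$ and $\delta_2:=D_{bw}(\varsigma,\wh\varsigma)$. Take $X$ and $G$ from (\ref{centred}), $\wh X$ from (\ref{monge}) and $T$ from Lemma~\ref{lem:key}, and consider
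$$
Y=\kappa\chi X+\kappa^{1/2}G,\qquad
\wt Y:=\kappa\chi\wh X+\kappa^{1/2}G,\qquad
\wh Y:=\wh\kappa\chi\wh X+\kappa^{1/2}T^{1/2}G .
$$
The noise in $\wh Y$ is independent of $\wh X$ and has covariance $\kappa^{1/2}T\kappa^{1/2}=\wh\kappa$. Hence the laws of $(X,Y)$ and $(\wh X,\wh Y)$ are the exact and the plug-in centred bridges, and $Y\sim\nu_{0,\varsigma}$, $\wh Y\sim\nu_{0,\wh\varsigma}$. By (\ref{apriori}),
$$
\Vert\wt Y-Y\Vert_{L^2}\leq\sqrt c\,\delta_1,
\quad\mbox{and so}\quad
\Da_2\bigl(\Law(\wt Y),\Law(\wh Y)\bigr)\leq\sqrt c\,\delta_1+\delta_2 .
$$
Lemma~\ref{lem:key} applies to the pair $(\wt Y,\wh Y)$, with $Z=\chi\wh X$, and yields
$$
\Vert\wh Y-Y\Vert_{L^2}\leq\Vert\wt Y-Y\Vert_{L^2}+\Vert\wh Y-\wt Y\Vert_{L^2}
\leq\sqrt c\,\delta_1+\sqrt{2q}\,\bigl(\sqrt c\,\delta_1+\delta_2\bigr).
$$
Since $c,q\geq1$ and $(1+\sqrt2)^2+2\leq8$, the Cauchy--Schwarz inequality bounds the square of the right-hand side by $8cq\,(\delta_1^2+\delta_2^2)$. Adding $\Vert\wh X-X\Vert_{L^2}^2=\delta_1^2$, we get
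$$
\Vert\wh X-X\Vert_{L^2}^2+\Vert\wh Y-Y\Vert_{L^2}^2\leq L\,(\delta_1^2+\delta_2^2).
$$

\emph{Means and labels.} Restoring the means adds $\Vert\wh m-m\Vert_2^2+\Vert\wh n-n\Vert_2^2$ to this cost. By (\ref{means}), the total is at most
$$
L\left[\Da_2(\nu_{m,\sigma},\nu_{\wh m,\wh\sigma})^2+\Da_2(\nu_{n,\varsigma},\nu_{\wh n,\wh\varsigma})^2\right].
$$
The matrices used above are continuous functions of the four covariances, hence measurable in $(u,v)$. We may therefore run the construction with random labels $(U,V)\sim\pi$, independent of $(G_0,G)$ and shared by both bridges. By (\ref{bridge}), this couples $\PP\times\MM$ with $\wh\PP\times\wh\MM$ at no cost on the labels. As $\pi$ has marginals $\imath$ and $\jmath$, integrating the last display gives (\ref{main}).
\end{proof}

\subsection{The stability theorem}

For $k\geq1$, the averaged errors of \cite{djz} are
$$
\Delta_{m,k}:=\int\imath(du)\,\Vert\wh m_u-m_u\Vert_2^k
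\quad\mbox{and}\quad
\Delta_{\sigma,k}:=\int\imath(du)\,\Vert\wh\sigma_u-\sigma_u\Vert_2^k,
$$
together with their analogues $\Delta_{n,k}$ and $\Delta_{\varsigma,k}$ under $\jmath$. The estimate in \cite{djz} also contains a factor $\mathtt{B}$, the maximum of $1$ and of eight expressions in the moments of $\Vert\wh\sigma_u\Vert_2$ and $\Vert\wh\varsigma_v\Vert_2$. We only need to know that $\mathtt{B}\geq1$.

\begin{cor}\label{cor:djz}
Under (A1), for every $d\geq1$, every label coupling $\pi$ and all estimates,
\begin{equation}\label{sharp}
\Da_2\bigl(\wh\PP\times\wh\MM,\PP\times\MM\bigr)^2
\leq L\left[\Delta_{m,2}+\Delta_{n,2}+\frac{d}{\Cl}\,\bigl(\Delta_{\sigma,2}+\Delta_{\varsigma,2}\bigr)\right].
\end{equation}
In particular, with the constant $C:=L\max(1,1/\Cl)$, which depends only on $(\Cl,\Cu,\Vert\chi\Vert_2)$,
\begin{equation}\label{djz}
\Da_2\bigl(\wh\PP\times\wh\MM,\PP\times\MM\bigr)^2
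\leq Cd\left[\Delta_{m,2}+\Delta_{n,2}+\Delta_{\sigma,2}
+\mathtt{B}\left(\Delta_{\varsigma,2}+\Delta_{\sigma,2}+\Delta_{\sigma,4}^{1/2}+\Delta_{\varsigma,4}^{1/2}\right)\right].
\end{equation}
\end{cor}

\begin{proof}
Insert (\ref{means}), (\ref{frob}) and $\Vert w\Vert_F^2\leq d\,\Vert w\Vert_2^2$ in (\ref{main}) to obtain (\ref{sharp}). Then (\ref{djz}) follows from $d\geq1$ and $\mathtt{B}\geq1$.
\end{proof}

Inequality (\ref{djz}), for $\pi=\imath\otimes\jmath$, is the statement of \cite[Theorem 5.5]{djz}. We add two comments on Theorem~\ref{theo:main}.
\begin{itemize}
\item When $\imath$ and $\jmath$ are point masses, (\ref{main}) is sharp up to the value of $L$. Indeed, a coupling of the bridges induces couplings of both pairs of marginals, so the reverse inequality holds with $1$ in place of $L$.

\item One may also take $q=c\,\cond(\chi)$ in (\ref{const}). To see this, let $\lambda_-\leq\lambda_+$ be the extreme eigenvalues of $\kappa$, and $\chi_-\leq\chi_+$ the extreme singular values of $\chi$. Evaluating (\ref{ricc}) on the corresponding eigenvectors of $\kappa$ gives
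$$
\lambda_++\lambda_+^2\,\Cl\,\chi_-^2\;\leq\;\Cu=c\,\Cl\;\leq\;c\,\lambda_-+c\,\lambda_-^2\,\Cu\,\chi_+^2 .
$$
Thus $\lambda_+\leq c\,\lambda_-$ or $\lambda_+\chi_-\leq c\,\lambda_-\chi_+$, and in both cases $\cond(\kappa)\leq c\,\cond(\chi)$. For the quadratic cost, where $\beta=I$ and $\tau=\varepsilon I$, the estimates therefore hold with $L=9c^2$ for all values of the regularization $\varepsilon>0$.
\end{itemize}

\section{Finite-Sample Convergence}\label{sec:sample}

Let $\imath$ and $\jmath$ be point masses, so that the marginals are two Gaussian laws $\nu_{m,\sigma}$ and $\nu_{n,\varsigma}$. Estimate each of them from $N+1$ independent observations, by the sample mean and the unbiased sample covariance. The following rate is obtained in \cite[Corollary 6.4]{djz} for $N>d$, from bounds on the extreme singular values of Gaussian matrices. Theorem~\ref{theo:main} reduces it to second moments.

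\begin{cor}\label{cor:rate}
Under (A1), for all $N,d\geq1$,
$$
\EE\left[\Da_2\bigl(\wh\PP\times\wh\MM,\PP\times\MM\bigr)^2\right]\leq 6\,L\,c\,\Cu~\frac{d^2}{N}.
$$
\end{cor}

\begin{proof}
The matrix $N\wh\sigma$ is distributed as a sum of $N$ independent copies of $XX'$, with $X\sim\nu_{0,\sigma}$ \cite[Chapter 3]{anderson}. Since $\EE[\Vert X\Vert_2^4]=\tr(\sigma)^2+2\,\tr(\sigma^2)$, we have
$$
\EE\left[\Vert\wh\sigma-\sigma\Vert_F^2\right]=\frac{\tr(\sigma)^2+\tr(\sigma^2)}{N}\leq\frac{2\,\Cu^2d^2}{N}.
$$
Also $\EE[\Vert\wh m-m\Vert_2^2]=\tr(\sigma)/(N+1)\leq\Cu\,d/N$. By (\ref{means}) and (\ref{frob}), the first term in the bracket of (\ref{main}) has expectation at most $3\,c\,\Cu\,d^2/N$. The second term is bounded in the same way.
\end{proof}

\end{document}
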